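\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\tha}{\hat{\theta}^{(a)}}
\newcommand{\ths}{\hat{\theta}^{(s)}}
\newcommand{\Tb}{\bar{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Regret Bound for\\ Linear Bandits over a Bit-Constrained Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A server that learns through a finite-capacity channel has to act on quantized estimates. Mitra, Hassani, and Pappas showed that in a $d$-dimensional linear bandit, their \texttt{IC-LinUCB} algorithm still attains expected regret $\tilde{O}(d\sqrt{T})$ with $O(d)$ bits per round. We give a short, elementary proof of this theorem for the same algorithm and the same parameters, with explicit constants. A second-moment computation replaces the matrix Bernstein inequality, and a single sum of squares replaces the analysis of the quantizer's burn-in period. We then show that if the quantizer is allowed to use the norm of the design matrix, the whole analysis of the channel reduces to two triangle inequalities, and no exploration phase is needed. All bandit and covering lemmas that we use are proved in full.
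\end{abstract}

\section{Introduction}
In many distributed learning systems, data are collected on one device and decisions are taken on another, with a narrow link between the two. Mitra, Hassani, and Pappas \cite{MHP} modeled this situation for linear stochastic bandits. An agent observes rewards and estimates an unknown vector $\theta_*\in\mathbb{R}^d$. A server chooses the actions, but receives only $B$ bits per round about the agent's estimate. The main theorem of \cite{MHP} states that for $B\geq 6d$, an algorithm called \texttt{IC-LinUCB} has expected regret $\tilde{O}(d\sqrt{T})$ over $T$ rounds, the same order as with an unlimited channel.

The proof in \cite{MHP} takes several pages. It also imports the matrix Bernstein inequality, whose usual proof rests on Lieb's concavity theorem \cite[Section 5.4]{Ver}. This leads to the following question.

\vspace{1mm}
\textit{How much work, beyond the classical analysis of \texttt{LinUCB}, does the channel really require?}

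\vspace{1mm}
We answer it first for \texttt{IC-LinUCB} itself, and then for the underlying problem.

$\bullet$ \textbf{A Short Proof for \texttt{IC-LinUCB}.} Theorem \ref{thm:main} is \cite[Theorem 1]{MHP} with explicit constants. Two observations shorten its proof. First, the theorem bounds an expectation, so it tolerates a failure probability of order $d/\sqrt{T}$. At this level, the exploration phase can be analyzed by Markov's inequality, and matrix concentration is not needed. Second, regret depends on the confidence radii only through the sum of their squares. The large initial quantization errors add a convergent geometric series to this sum, so there is no need to locate a time after which the quantizer has settled.

$\bullet$ \textbf{A Shorter Route to $O(d)$ Bits.} If one asks only for some algorithm with this guarantee, more can be removed. In Theorem \ref{thm:ell}, we quantize in the norm in which confidence is measured. The exploration phase, the eigenvalue bound, the bound on individual noise terms, and the comparison of successive estimates then all disappear. So does the assumption that the action sets contain the unit sphere.

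\textbf{Further Related Work.} The closest work is \cite{MHP}, which contains the only earlier proof of Theorem \ref{thm:main} that we know. We keep its plan of bounding the increments of the least-squares estimate, excluding overflow by induction, and passing to the server's confidence set by the triangle inequality. We do not invoke any of its lemmas. The tools in Appendix \ref{app:support} are classical: the volume bound for nets \cite{Ver}, the confidence ellipsoid of \cite{APS} obtained by the method of mixtures \cite{PLS}, and the potential argument of \cite{DHK,APS}. The second-moment bound for a sample covariance matrix is folklore. Our contribution there is to notice that it suffices.

Quantizing innovations over a shrinking range is an established technique in control \cite{TM}. Salgia and Zhao \cite{SZ} use it in an epoch-based algorithm that sends $O(d\log T)$ bits in total when the action set is the unit ball. They set the range by comparing both the old and the new estimate with $\theta_*$. Theorem \ref{thm:ell} uses the same comparison in a time-varying norm, which accommodates changing action sets. Schemes that quantize rewards are studied in \cite{HYF,LMJS}; the model of \cite{MHP} excludes such messages.

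\textbf{Notation.} We write $[n]=\{1,\ldots,n\}$, $x'$ for a transpose, and $\mathbb{S}^{d-1}$ for the unit sphere. The Euclidean and Frobenius norms are $\norm{\cdot}$ and $\norm{\cdot}_F$, and $\norm{x}_V=\sqrt{x'Vx}$. The symbol $\preccurlyeq$ denotes the positive semi-definite order. An $\epsilon$-net of a set is a subset that comes within distance $\epsilon$ of each point of the set.

\section{Model and Problem Formulation}
\label{sec:model}
The model is that of \cite{MHP}. In round $t\in[T]$, the server selects an action $a_t\in\mathcal{A}_t\subset\mathbb{R}^d$. The agent sees $a_t$ and the reward
\[
y_t=\ip{\theta_*}{a_t}+\eta_t .
\]
The parameter $\theta_*$ lies in a known compact set $\Theta$ whose elements have norm at most $M$, where $M\geq1$. The noise terms are i.i.d., independent of the server's randomization, and $1$-subgaussian: $\mathbb{E}[e^{x\eta_t}]\leq e^{x^2/2}$ for all real $x$. The regret is
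\[
R_T=\mathbb{E}\Big[\sum_{t=1}^T r_t\Big],\qquad r_t=\max_{a\in\mathcal{A}_t}\ip{\theta_*}{a-a_t}.
\]
As in \cite{MHP}, maxima over $\mathcal{A}_t$ are taken to be attained.

\textbf{Communication constraints.} After each round, the agent may send the server one of $2^B$ symbols. These symbols encode estimates of $\theta_*$; rewards are not sent.

\begin{assumption}\label{ass}
For every $t\in[T]$: (i) $\ip{\theta_*}{a-\tilde a}\leq1$ for all $a,\tilde a\in\mathcal{A}_t$; (ii) $\norm{a}\leq L$ for all $a\in\mathcal{A}_t$; and (iii) $\mathbb{S}^{d-1}\subseteq\mathcal{A}_t$.
\end{assumption}

Following \cite{MHP}, we take $L\geq1$ and $T\geq d^2$. We also take $T\geq3$, so that $\ell:=\log(dLT)\geq1$. Part (i) gives $0\leq r_t\leq1$.

\section{Optimism with Quantized Estimates}
\label{sec:algo}
This section recalls \texttt{IC-LinUCB}. For a regularization parameter $\lambda>0$, the design matrix and the agent's estimate are
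\[
V_t=\lambda I+\sum_{s=1}^t a_sa_s',\qquad \tha_t=V_t^{-1}\sum_{s=1}^t a_sy_s .
\]
Define
\begin{equation}\label{eq:b}
\Gamma=d\log\Big(1+\frac{TL^2}{d\lambda}\Big),\qquad b=\sqrt{\lambda}M+\sqrt{2\log T+\Gamma}.
\end{equation}
The server keeps its own estimate $\ths_t$. We say that it \textit{plays optimistically with radius $\rho_t$} if $a_t$ maximizes $\max_{\theta\in\mathcal{C}_t}\ip{\theta}{a}$ over $a\in\mathcal{A}_t$, where
\[
\mathcal{C}_t=\big\{\theta\in\mathbb{R}^d:\norm{\theta-\ths_{t-1}}_{V_{t-1}}\leq\rho_t\big\}.
\]

We use the values $\epsilon=1/2$ and $\delta=1/T$ from the statement of \cite[Theorem 1]{MHP}, and the value $\lambda=1$ fixed in its proof. Our $b$ is the quantity called $\sqrt{\beta_T}$ there. The remaining parameters are
\begin{equation}\label{eq:par}
\Tb=\big\lceil 10L^2d\sqrt{T}\,\ell\big\rceil,\qquad f=\frac{3b}{5L\sqrt{T\ell}},\qquad q_{\Tb}=10M,\qquad p_t=q_t+f,\qquad q_{t+1}=\frac{p_t}{2}.
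\end{equation}

$\bullet$ \textbf{Encoding at the Agent.} Both parties start from the same arbitrary $\ths_{\Tb}\in\Theta$. For each $t>\Tb$, they share a $(p_t/2)$-net of the ball of radius $p_t$ about the origin. The agent forms the innovation $e_t=\tha_t-\ths_{t-1}$. If $\norm{e_t}\leq p_t$, it sends the index of a net point $\tilde e_t$ with $\norm{e_t-\tilde e_t}\leq p_t/2$, and both parties set $\ths_t=\ths_{t-1}+\tilde e_t$. Otherwise, it sends an overflow symbol.

$\bullet$ \textbf{Decisions at the Server.} In Phase I, consisting of the rounds $t\leq\Tb+1$, the actions are independent and uniform on $\mathbb{S}^{d-1}$. In Phase II, consisting of the rounds $t\geq\Tb+2$, the server plays optimistically with radius
\begin{equation}\label{eq:rho}
\rho_t=b+\sqrt{1+(t-1)L^2}\;q_t .
\end{equation}
Our analysis allows the server to follow any feasible policy after an overflow.

\section{Analysis of the \texttt{IC-LinUCB} Algorithm}
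\label{sec:analysis}

\begin{theorem}\label{thm:main}
(\textbf{Regret of \texttt{IC-LinUCB}}; cf.\ \cite[Theorem 1]{MHP}) Under Assumption \ref{ass}, \texttt{IC-LinUCB} can be run over any channel with $B\geq3d$, and in particular with $B\geq6d$. Its regret satisfies
\[
R_T\leq 30L^2d\sqrt{T}\,\ell+20ML\sqrt{dT\ell}=O\big(L^2d\sqrt{T}\log(dLT)\big).
\]
\end{theorem}

\textbf{Discussion.} The $O(\cdot)$ notation treats $M$ as a constant, as it does in \cite{MHP}. The value $3d$ comes from counting the same alphabet more tightly. The proof is in Appendix \ref{app:main}, and has the following three steps.

\textbf{Outline of the proof.} If $T\leq\Tb+1$, then $R_T\leq\Tb+1$ and the bound holds. We therefore assume $T\geq\Tb+2$. Put $\kappa=\Tb/(2d)$, and let $\mathcal{G}$ be the event that
\[
\text{(a) } V_{\Tb}\succcurlyeq\kappa I;\qquad
\text{(b) } |\eta_t|\leq2b\ \ \forall t\in[T];\qquad
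\text{(c) } \norm{\tha_t-\theta_*}_{V_t}\leq b\ \ \forall t\in[T].
\]

$\bullet$ \textbf{Step 1.} We show that the failure of $\mathcal{G}$ contributes at most $d\sqrt{T}+2$ to the regret.

\begin{lemma}\label{lem:clean}
(\textbf{Clean Event}) We have $\mathbb{P}(\mathcal{G}^c)\leq d/\sqrt{T}+2/T$.
\end{lemma}

$\bullet$ \textbf{Step 2.} From here on the argument is deterministic. One invariant describes the effect of the channel.

\begin{lemma}\label{lem:track}
(\textbf{Tracking}) On $\mathcal{G}$, no overflow occurs, and $\norm{\tha_{t-1}-\ths_{t-1}}\leq q_t$ for $\Tb<t\leq T$.
\end{lemma}

$\bullet$ \textbf{Step 3.} The invariant places $\theta_*$ in every $\mathcal{C}_t$. The regret of Phase II is then at most $(8\Gamma\sum_t\rho_t^2)^{1/2}$, and we bound this sum directly.

\begin{remark}
(\textbf{Why Second Moments Suffice}) Exploring for $n$ rounds costs at most $n$. By Markov's inequality, it fails to produce $V_n\succcurlyeq\frac{n}{2d}I$ with probability at most $4d^2/n$. The total cost $n+4d^2T/n$ is of order $d\sqrt{T}$ when $n$ is. The intermediate lemmas of \cite{MHP} have the smaller failure probability $5/T$. We do not recover that value, and the theorem does not need it.
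\end{remark}

\section{Extension to Action Sets without the Unit Sphere}
\label{sec:ext}
Conditions (a) and (b) arise because \texttt{IC-LinUCB} quantizes in the Euclidean norm, while the statistical error is controlled in $\norm{\cdot}_{V_t}$. Since $V_t$ depends only on the actions, both parties know it and can quantize in $\norm{\cdot}_{V_t}$ instead.

\textbf{Description of the variant.} Take $\lambda=L^2$, define $\Gamma$ and $b$ by \eqref{eq:b}, and set $\ths_0=0$. Fix a $(1/2)$-net of the unit ball with at most $5^d$ points. In every round $t\geq1$, the server plays optimistically with radius $6b$. The agent computes $u_t$ below and sends the index of a nearest net point $\tilde u_t$. Both parties then update the server's estimate:
\begin{equation}\label{eq:variant}
u_t=\frac{1}{10b}V_t^{1/2}\big(\tha_t-\ths_{t-1}\big),\qquad \ths_t=\ths_{t-1}+10b\,V_t^{-1/2}\tilde u_t .
\end{equation}

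\begin{theorem}\label{thm:ell}
(\textbf{Regret without Pure Exploration}) Under Assumption \ref{ass}(i)--(ii) and with $B\geq3d$, this variant satisfies
\[
R_T\leq48\,d\sqrt{T}\log T+24ML\sqrt{dT\log T}+1 .
\]
\end{theorem}

\textbf{Discussion.} The messages are still encoded estimates of $\theta_*$. Theorem \ref{thm:ell} is therefore a second proof that $O(d)$ bits per round suffice in the model of \cite{MHP}, and its leading term has no factor $L^2$. It is proved in Appendix \ref{app:ell} and plays no part in the proof of Theorem \ref{thm:main}.

\section{Conclusion and Future Directions}
The guarantee for \texttt{IC-LinUCB} follows from the classical analysis of \texttt{LinUCB}, a variance computation, and a short induction. With a quantizer matched to the confidence ellipsoid, the variance computation can be dropped as well. The latter argument never uses the recursive form of least squares, so it would be natural to try it on other estimators that come with ellipsoidal confidence sets.

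\appendix
\section{Supporting Technical Results}
\label{app:support}
The three facts below are classical, and the proof in \cite{MHP} relies on them too. We include their proofs to keep the paper self-contained. We use Ville's inequality: a nonnegative supermartingale with $Z_0=1$ satisfies $\mathbb{P}(\sup_tZ_t\geq c)\leq1/c$ for every $c>0$. In this appendix, $\lambda>0$ is arbitrary. Since $\operatorname{tr}V_t\leq d\lambda+TL^2$, the AM--GM inequality gives
\begin{equation}\label{eq:det}
0\leq\log\det(V_t/\lambda)\leq\Gamma,\qquad 0\leq t\leq T .
\end{equation}

\begin{lemma}\label{lem:net}
(\textbf{Nets}) A ball of radius $p$ in $\mathbb{R}^d$ has a $(p/2)$-net with at most $5^d$ points.
\end{lemma}
\begin{proof}
If points of the ball are more than $p/2$ apart, then the balls of radius $p/4$ around them are disjoint and lie in a ball of radius $5p/4$. By volume, there are at most $5^d$ such points. A maximal collection of them is a net.
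\end{proof}

\begin{lemma}\label{lem:conf}
(\textbf{Confidence Ellipsoid}) Under any policy, with probability at least $1-1/T$, we have $\norm{\tha_t-\theta_*}_{V_t}\leq b$ for all $t\in[T]$.
\end{lemma}
\begin{proof}
Let $S_t=\sum_{s\leq t}\eta_sa_s$. The noise $\eta_t$ is $1$-subgaussian and independent of the history up to and including $a_t$. Hence, for each $x\in\mathbb{R}^d$, the process $\exp(\ip{x}{S_t}-\frac12\sum_{s\leq t}\ip{x}{a_s}^2)$ is a supermartingale starting at $1$. So is its average over $x\sim N(0,\lambda^{-1}I)$, which by completing the square equals
\[
\det(V_t/\lambda)^{-1/2}\exp\big(\tfrac12\norm{S_t}^2_{V_t^{-1}}\big).
\]
By Ville's inequality and \eqref{eq:det}, with probability at least $1-1/T$, we have $\norm{S_t}^2_{V_t^{-1}}\leq2\log T+\Gamma$ for all $t\in[T]$. To finish, note that $V_t(\tha_t-\theta_*)=S_t-\lambda\theta_*$ and $\norm{\lambda\theta_*}_{V_t^{-1}}\leq\sqrt{\lambda}M$.
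\end{proof}

\begin{lemma}\label{lem:opt}
(\textbf{Optimism}) Suppose $V_m\succcurlyeq L^2I$. Suppose also that in each round $m<t\leq T$, the server plays optimistically with radius $\rho_t$, and $\theta_*\in\mathcal{C}_t$. Then
\[
\sum_{t=m+1}^Tr_t\leq\Big(8\Gamma\sum_{t=m+1}^T\rho_t^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
For $t>m$, let $w_t=\norm{a_t}_{V_{t-1}^{-1}}$, and let $\tilde\theta_t$ maximize $\ip{\theta}{a_t}$ over $\mathcal{C}_t$. Optimism and $\theta_*\in\mathcal{C}_t$ give $r_t\leq\ip{\tilde\theta_t-\theta_*}{a_t}\leq2\rho_tw_t$. Since $w_t\leq1$,
\[
w_t^2\leq2\log(1+w_t^2)=2\log\frac{\det V_t}{\det V_{t-1}} .
\]
Thus $\sum_{t>m}w_t^2\leq2\Gamma$ by \eqref{eq:det}, and the claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}
Here $\lambda=1$ and $T\geq\Tb+2$. From $1+TL^2/d\leq(dLT)^2$ and $\sqrt{T}\geq d$, we obtain
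\begin{equation}\label{eq:sizes}
\Gamma\leq2d\ell,\qquad b\leq M+2\sqrt{d\ell},\qquad \kappa\geq5L^2\sqrt{T}\,\ell\geq L^2d\ell .
\end{equation}
In particular, $\kappa\geq L^2$ and $b\leq3M\sqrt{\kappa}$.

\begin{proof}[Proof of Lemma \ref{lem:clean}]
For $t\leq\Tb$, the matrices $X_t=a_ta_t'-I/d$ are independent, have mean zero, and satisfy $\norm{X_t}_F^2=1-1/d$. Their sum $X$ therefore has $\mathbb{E}\norm{X}_F^2\leq\Tb=2d\kappa$. Since $V_{\Tb}=(1+2\kappa)I+X$, condition (a) can fail only if $\norm{X}_F>\kappa$. By Markov's inequality, this has probability at most $2d/\kappa\leq d/\sqrt{T}$.

Since $b^2\geq2\log T$, the subgaussian tail bound shows that (b) fails with probability at most $2Te^{-2b^2}\leq1/T$. By Lemma \ref{lem:conf}, (c) fails with probability at most $1/T$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:track}]
Let $\Tb<t\leq T$. By (a) and (c), we have $\norm{\tha_{t-1}-\theta_*}\leq b/\sqrt{\kappa}$. The identity $V_t\tha_t=V_{t-1}\tha_{t-1}+a_ty_t$ rearranges to
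\[
\tha_t-\tha_{t-1}=V_t^{-1}a_t\big(\eta_t+\ip{\theta_*-\tha_{t-1}}{a_t}\big).
\]
The scalar in parentheses has absolute value at most $2b+bL/\sqrt{\kappa}\leq3b$. Hence, by \eqref{eq:sizes} and $\ell\geq1$,
\[
\norm{\tha_t-\tha_{t-1}}\leq 3bL/\kappa\leq f .
\]

We now use induction on $t$. The claimed inequality holds at $t=\Tb+1$, because
\[
\norm{\tha_{\Tb}-\ths_{\Tb}}\leq b/\sqrt{\kappa}+2M\leq5M\leq q_{\Tb+1}.
\]
If it holds at $t$, then $\norm{e_t}\leq f+q_t=p_t$. So round $t$ has no overflow, and $\norm{\tha_t-\ths_t}=\norm{e_t-\tilde e_t}\leq p_t/2=q_{t+1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:net}, the encoder needs at most $5^d+1\leq2^{3d}$ symbols, including the overflow symbol.

Work on $\mathcal{G}$, and let $t\geq\Tb+2$. Since $V_{t-1}\preccurlyeq(1+(t-1)L^2)I$, condition (c) and Lemma \ref{lem:track} give
\[
\norm{\theta_*-\ths_{t-1}}_{V_{t-1}}\leq b+\sqrt{1+(t-1)L^2}\;q_t=\rho_t ,
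\]
so $\theta_*\in\mathcal{C}_t$. By \eqref{eq:par}, the difference $q_t-f$ is halved in each round, so $q_t\leq f+10M\,2^{\Tb-t}$. Using $1+(t-1)L^2\leq TL^2$ and $L\sqrt{T}f\leq b$, we get $\rho_t\leq2b+10ML\sqrt{T}\,2^{\Tb-t}$. Minkowski's inequality and $\sum_{k\geq2}4^{-k}=1/12$ now yield
\[
\Big(\sum_{t=\Tb+2}^T\rho_t^2\Big)^{1/2}\leq(2b+3ML)\sqrt{T}\leq\big(4\sqrt{d\ell}+5ML\big)\sqrt{T}.
\]
Lemma \ref{lem:opt} applies with $m=\Tb+1$, since $\kappa\geq L^2$. As $\sqrt{8\Gamma}\leq4\sqrt{d\ell}$, the regret of Phase II on $\mathcal{G}$ is at most $16d\sqrt{T}\,\ell+20ML\sqrt{dT\ell}$.

By Lemma \ref{lem:clean}, Phase I and the event $\mathcal{G}^c$ together contribute at most
\[
\Tb+1+T\,\mathbb{P}(\mathcal{G}^c)\leq10L^2d\sqrt{T}\,\ell+d\sqrt{T}+4\leq14L^2d\sqrt{T}\,\ell
\]
to $R_T$. Adding the two bounds proves the theorem.
\end{proof}

\section{Proof of Theorem \ref{thm:ell}}
\label{app:ell}
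\begin{proof}
The net exists by Lemma \ref{lem:net}, and its points can be indexed with $3d$ bits. On the event of Lemma \ref{lem:conf}, we claim that $\norm{\ths_t-\theta_*}_{V_t}\leq6b$ for $0\leq t\leq T$. At $t=0$, the left side is at most $LM\leq b$. Suppose the claim holds at $t-1$. Since $a_ta_t'\preccurlyeq L^2I\preccurlyeq V_{t-1}$, we have $V_t\preccurlyeq2V_{t-1}$, and so
\[
\norm{\tha_t-\ths_{t-1}}_{V_t}\leq\norm{\tha_t-\theta_*}_{V_t}+\sqrt2\,\norm{\theta_*-\ths_{t-1}}_{V_{t-1}}\leq b+6\sqrt2\,b\leq10b .
\]
Thus $\norm{u_t}\leq1$, which implies $\norm{\tilde u_t-u_t}\leq1/2$. By \eqref{eq:variant},
\[
\norm{\ths_t-\theta_*}_{V_t}\leq10b\,\norm{\tilde u_t-u_t}+\norm{\tha_t-\theta_*}_{V_t}\leq6b .
\]
This proves the claim, so $\theta_*\in\mathcal{C}_t$ in every round. The complementary event has probability at most $1/T$, and Lemma \ref{lem:opt} with $m=0$ gives $R_T\leq6b\sqrt{8\Gamma T}+1$. It remains to substitute $\Gamma\leq2d\log T$ and $b\leq ML+2\sqrt{d\log T}$.
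\end{proof}

\end{document}
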